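# On the Inference Cost of Token-Level Generalization in Next-Token-Prediction Pretraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Next-Token-Prediction (NTP) pretraining uses $N$ independent sequences of $m$ tokens each. A basic question is whether the excess risk is governed by the $Nm$ tokens or only by the $N$ sequences. For $\varphi$-mixing data, we show that the answer depends on how much computation the trained predictor may use, and we locate the threshold. Let $\tau$ be the mixing time and $n_v$ the vocabulary size. Take any class of full-context models, however misspecified, with complexity $\kappa$ (essentially its number of parameters). We construct a predictor with excess risk $\tilde{\mathcal O}(\tau\kappa/Nm)$ that makes $n_v^{\tau}\,\mathrm{poly}(Nm)$ model evaluations per token. The classical Bayesian method at this rate makes exponentially many in $\kappa$. Our exponent is sharp: with $n_v^{(1-\varepsilon)\tau}$ evaluations and subexponential storage, the excess risk can be $\Omega(\kappa/\tau^2N)$, even with unlimited training time. This lower bound is unconditional. Assuming pseudorandom generators, a corresponding lower bound holds for predictors of any architecture.

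## 1. Introduction

The empirical scaling laws of large language models measure data in tokens (Hoffmann et al., 2022). Standard learning theory counts independent samples, which in pretraining are whole sequences. The two counts differ by the sequence length $m$. A large model can have more parameters than its corpus has sequences, and then only a token-level bound is informative.

Li et al. (2025) proposed to obtain such a bound by modeling each sequence as a $\varphi$-mixing process. They allowed the model to read its whole context and did not assume that it matches the source. The difficulty is that mixing of the tokens does not imply mixing of the losses, since one early token can change every later prediction. Other analyses restrict the model to a short window (Kavian et al., 2026) or keep the training contexts at test time (Lotfi et al., 2024). Bayesian averaging needs neither restriction, but its predictor runs every model in a cover of the class. This leads to the question:

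*"Can a predictor of moderate size match the best full-context model at the token-level rate, and what does mixing contribute?"*

We answer this question with matching upper and lower bounds. The role of mixing turns out to be computational: it replaces a cost exponential in the number of parameters by a cost exponential in the mixing time. Our contributions are the following.

- *A token-level oracle inequality for every architecture.* We obtain excess risk $\tilde{\mathcal O}(\tau\kappa/Nm)$ with $n_v^\tau\,\mathrm{poly}(Nm)$ evaluations per token (Section 4.2). We assume no realizability, no bound on the loss, and no stability with respect to the context.
- *A sharp threshold.* With $n_v^{(1-\varepsilon)\tau}$ evaluations, the whole factor $m$ can be lost. A cryptographic version covers arbitrary circuits (Section 4.3).
- *The need to leave the class.* A learner that returns a single member of the class can be confined to the sequence-level rate, even for i.i.d. tokens (Section 4.1). This contradicts the general excess risk bound of Li et al. (2025).

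## 2. Related Work

**Generalization of NTP.** Yüksel & Flammarion (2025) and Kavian et al. (2026) study finite-order Markov data. Kong et al. (2026) and Cao et al. (2026) bound the risk of transformers for structured sources or in terms of context probabilities. For general classes, Foster et al. (2024) give sequence-level Hellinger bounds. Xu et al. (2026) give Kullback–Leibler bounds whose estimation term is of order $\kappa/N$ per token. The progressive mixture (Barron, 1987; Yang, 2000; Catoni, 2004) attains $\kappa/Nm$ without mixing, by averaging over the entire class.

**Computational barriers.** Mossel & Roch (2005), Sharan et al. (2018) and Rohatgi et al. (2025) prove conditional lower bounds for efficient *learning* of sequence models. Our lower bounds leave training unrestricted and constrain only the trained predictor.

**Techniques.** We use blocking (Yu, 1994), switching mixtures (Willems, 1996; Herbster & Warmuth, 1998) and weight doubling (Clarkson, 1995). Our committee is a learned analogue of the stable lotteries of Cheng et al. (2020). To handle preprocessing of a random function (Unruh, 2007), we use the multi-instance method (Impagliazzo & Kabanets, 2010; Chung et al., 2020).

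*Table 1.* Per-token error, ignoring logarithms and loss bounds.

| Ref. | Data | Models | Evaluations per token | Bound |
|---|---|---|---|---|
| Kavian et al. (2026) | Markov | window $\rho$ | $1$ | $\rho\sqrt{\tau\kappa/Nm}$ |
| Xu et al. (2026) | general | general | $1$ | $\kappa/N$ (estimation term) |
| Progressive mixture | general | general | $e^{\kappa}$ | $\kappa/Nm$ |
| Theorem 4.8 | $\varphi$-mixing | general | $n_v^\tau\,\mathrm{poly}(Nm)$ | $\tau\kappa/Nm$ |
| Theorem 4.10 | $\varphi$-mixing | worst case | $n_v^{(1-\varepsilon)\tau}$ | $\Omega(\kappa/\tau^2N)$ |

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_{s:t}=x_s\cdots x_t$. The number of training tokens is $D=Nm\ge3$. Total variation distance is $\mathrm{TV}$, and $\lesssim$ hides absolute constants.

## 3. Preliminaries

### 3.1. Problem Setting

Let $\mathcal T$ be a vocabulary of size $n_v\ge2$. A *model* $f$ assigns a distribution $f(\cdot\mid u)$ on $\mathcal T$ to each context $u$. For a string $y$, put $f(y\mid u)=\prod_t f(y_t\mid u\,y_{1:t-1})$, and write $f(y)$ when $u$ is empty. A mixture of models always averages these string probabilities.

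The training set consists of $N$ independent sequences. The $i$-th is the first $m$ tokens of a stationary source $P_i$. Given a class $\mathcal F$, the risk and excess risk of a model $Q$ on fresh sequences are

$$
\mathcal L(Q)=\frac1N\sum_{i\in[N]}\mathbb E_{X\sim P_i}\Big[-\frac1m\ln Q(X_{1:m})\Big],\qquad \mathcal E(Q)=\mathcal L(Q)-\inf_{f\in\mathcal F}\mathcal L(f).
$$

We assume the infimum is finite. By convention, members of $\mathcal F$ predict uniformly on contexts of length at least $m$.

### 3.2. Model Classes and Predictors

**Definition 3.1** (Complexity). Fix a finite $\mathcal F_0\subseteq\mathcal F$ such that each $f\in\mathcal F$ has some $f_0\in\mathcal F_0$ with $f(v\mid u)\le e^{1/D}f_0(v\mid u)$ for all $u,v$. For finite $\mathcal F$, take $\mathcal F_0=\mathcal F$. Set

$$
\kappa=\ln|\mathcal F_0|+m\ln n_v+\ln D .
$$

For a decoder-only transformer with $\Theta$ parameters stored at fixed precision, $\ln|\mathcal F_0|=\mathcal O(\Theta)$. If the parameters instead lie in a real ball of radius $B$, and the log-probabilities are $G$-Lipschitz in them, the volume bound gives $\ln|\mathcal F_0|\le\Theta\ln(1+2BGD)$. Thus $\kappa$ is $\Theta$ up to logarithms in the usual case $\Theta\ge m$.

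**Definition 3.2** (Inference cost). An *$(S,q)$-predictor* is a model computed by an $S$-bit program for a fixed interpreter. The program reads tokens in order and makes at most $q$ *evaluations* per token. An evaluation submits the index of any $f\in\mathcal F_0$ and any context $u$, and receives $f(\cdot\mid u)$. All other computation is free.

## 4. Main Results

**Definition 4.1.** For a stationary source, let

$$
\varphi(k)=\sup\big\{|\Pr[A\mid B]-\Pr[A]|:\ B\in\sigma(X_t:t\le0),\ \Pr[B]>0,\ A\in\sigma(X_t:t\ge k)\big\}.
$$

The discrepancy of $U=\{P_i\}$ is $\mathrm{disc}(U)=\max_j\frac1N\sum_i\mathrm{TV}(P_i,P_j)$, computed on sequences of length $m$.

**Assumption 4.2.** There is a known integer $\tau\ge1$ such that $\varphi(\tau)\le1/16$ for every $P_i$.

No rate of decay is required. Throughout, we write

$$
b=\ln D+(\tau+1)\ln(2n_v).
$$

### 4.1. Limits of a Single Model

**Proposition 4.3.** *Let $m\ge4$ and $1\le\Theta\le N$. There is a class of $2^\Theta$ models, with losses at most $\ln\max\{D,8\}$, for which every learner with output $\hat f\in\mathcal F$ has $\mathbb E\,\mathcal E(\hat f)\ge\Theta/(500N)$ on some source of i.i.d. tokens.*

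*Remark* 4.4. Take $\Theta=N=m$. By Massart's lemma, Theorem 4.9 of Li et al. (2025) would bound the excess risk of empirical risk minimization by $\mathcal O(\ln N/\sqrt N)$ at any fixed confidence. In our example the excess risk lies in $[0,1]$ and has mean at least $1/500$, so that theorem cannot hold as stated. Their Lemma B.5 treats products $\varepsilon_i'\varepsilon_j''$ of Rademacher variables as mutually independent, whereas they are only pairwise independent.

### 4.2. Excess Risk Upper Bounds

Our predictor has two ingredients. The first is a small committee that no single model can reliably outperform. Its guarantee does not involve the size of the losses.

**Lemma 4.5** (Committee). *Let $\mathcal G$ be a set of models with $\ln|\mathcal G|\le\kappa$. Let $Y_1,\dots,Y_n$ be random strings of length $w\le m$, where $n\ge\kappa$ and $nw\le D$. Suppose that, almost surely and for each $i$,*

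$$
\frac1n\sum_{j\in[n]}\mathrm{TV}\big(\mathrm{law}(Y_j\mid Y_1,\dots,Y_{j-1}),\,P_i\big)\le\eta ,
$$

*with $P_i$ restricted to length $w$. Put $K=\lceil 6nw\ln D/\kappa\rceil$. From these strings, a randomized procedure selects $K$ members of $\mathcal G$ with uniform mixture $g$ such that, with probability at least $1-2/D$, all $e\in\mathcal G$ and $i\in[N]$ satisfy*

$$
P_i\big[\exists t\le w:\ e(X_{1:t})>K\,g(X_{1:t})\big]\le\frac{16\kappa}{n}+2\eta+\frac1D. \tag{1}
$$

We apply the lemma to prompted models. For $f\in\mathcal F_0$ and a prompt $u$ with $1\le|u|<m$, define

$$
f^u(y)=\sum_{z\in\mathcal T^\tau}f(zy\mid u).
$$

This is the forecast of $f$ after skipping $\tau$ tokens. From now on, $\mathcal G$ consists of $\mathcal F_0$ and all the $f^u$, so $|\mathcal G|\le|\mathcal F_0|\,n_v^m\le e^\kappa$.

The second ingredient lets the committee start afresh.

**Definition 4.6** (Switching mixture). The model $Q_g$ is the law of the following process. At time $t$ its hidden state is either $\bot$ or a position $r$ with $r<t\le r+w$.

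- State $\bot$ emits a uniform token. It then moves to $\bot$ or to $t$, each with probability $1/2$.
- State $r$ emits from $g(\cdot\mid x_{r+1:t-1})$. If $t=r+w$, it moves to $\bot$. Otherwise it moves to $\bot$ with probability $1/D$ and stays with probability $1-1/D$.
- The first state is $\bot$ with probability $1/D$, and $0$ otherwise.

The forward algorithm computes $Q_g$ with $\mathcal O(Kwn_v^\tau)$ evaluations per token.

To compare $Q_g$ with $f\in\mathcal F_0$ on a sequence $x\in\mathcal T^m$, we divide $x$ into *trials*. These appear only in the analysis. The first trial has start $r_1=0$ and opponent $e_1=f$. Trial $j$ *fails* at the first time $t\in(r_j,\min\{m,r_j+w\}]$ with

$$
e_j(x_{r_j+1:t})>K\,g(x_{r_j+1:t}).
$$

If there is no such time, it *succeeds* at time $\min\{m,r_j+w\}$. Let $t_j$ be the time at which it ends. If $t_j+\tau<m$, another trial follows, with $r_{j+1}=t_j+\tau$ and $e_{j+1}=f^{x_{1:t_j}}$. Let $\nu$ be the number of trials.

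**Lemma 4.7.** *For every $x\in\mathcal T^m$, we have $-\ln Q_g(x)\le mb$ and*

$$
\ln\frac{f(x)}{Q_g(x)}\le\nu\,(b+\ln K)+\frac{2m}{D}.
$$

*If $w=m$ and the first trial succeeds, then $f(x)\le e^2K\,Q_g(x)$.*

Together, the two lemmas give our main upper bound.

**Theorem 4.8.** *Let $\mathcal F$ be any class of complexity $\kappa$, and let Assumption 4.2 hold.*

*(a) If $\mathrm{disc}(U)\le1/16$, there is a learner whose output satisfies, with probability at least $1-2/D$,*

$$
\mathcal E(\hat Q)\lesssim b\Big(\frac{\kappa}{Nm}+\frac1m\Big).
$$

*The output is an $(S,q)$-predictor with $S\lesssim D\ln D$ and $q\lesssim n_v^\tau(D/\kappa)^2\ln D$.*

*(b) If $P_1=\dots=P_N$, there is a learner with*

$$
\mathbb E\,\mathcal E(\hat Q)\lesssim\frac{b\,\kappa}{Nm}.
$$

*Its output is an $(S,q)$-predictor with $S\lesssim D^4$ and $q\lesssim n_v^\tau D^2+D^3$.*

*Remark* 4.9. The parametric rate $\Theta/D$ is unavoidable even for unigram models (Braess & Sauer, 2004). In part (a), the term $1/m$ is dominated whenever $N\le\kappa$, and the number of evaluations depends on model size only through $D/\kappa$, essentially the tokens per parameter. The discrepancy does not enter the bound. When it exceeds $1/16$, uniform prediction already has excess risk at most $16\ln(n_v)\,\mathrm{disc}(U)$.

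### 4.3. Lower Bounds on the Inference Cost

The factor $n_v^\tau$ comes from summing over the skipped tokens in $f^u$. The next theorem shows that its exponent cannot be lowered.

**Theorem 4.10.** *Fix $n_v\ge2$ and $\varepsilon\in(0,1)$. There is $c=c(n_v,\varepsilon)>0$ such that the following holds for all large $k$. Let $N,m,T,S$ be positive integers with*

$$
k^2\le m\le T\le Nk\qquad\text{and}\qquad S,\,D\le n_v^{\varepsilon k/20}.
$$

*There are a class $\mathcal F$ indexed by $Tk$ vocabulary symbols and a family of stationary sources with $\varphi(k+1)=0$ that have the following property. Every learner that outputs an $(S,q)$-predictor with $q\le n_v^{(1-\varepsilon)k}$ satisfies, on some source of the family,*

$$
\mathbb E\,\mathcal E(\hat Q)\ge\frac{c\,T}{Nk}\ge\frac{c}{3\ln n_v}\cdot\frac{\kappa}{k^2N}.
$$

*The learner may know $\mathcal F$ and the family, and may train for unlimited time.*

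*Remark* 4.11 (The threshold). Take $N=m=k^4$ and $T=Nk$, with $\tau=k+1$. Theorem 4.8 gives excess risk $\mathcal O(1/k)$ using polynomial storage and $n_v^{(1+o(1))\tau}$ evaluations. With $n_v^{(1-\varepsilon)\tau}$ evaluations, the excess risk stays above a constant.

The models in Theorem 4.10 consult a large fixed table, which the predictor reaches only through evaluations and its stored bits. The last theorem removes this feature. Call $G:\{0,1\}^k\to\{0,1\}^{2k}$ a *$\Lambda(k)$-secure generator* if it has polynomial-size circuits and no circuit of size $\Lambda(k)$ distinguishes its output from uniform with advantage above $1/\Lambda(k)$.

**Theorem 4.12.** *Suppose a $\Lambda(k)$-secure generator exists, with $\Lambda$ superpolynomial. There is $c>0$ such that, for all large $k$ and $N=m=k^4$, there are a class $\mathcal F$ and a family of stationary sources on three tokens with these properties.*

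1. *The sources are exponentially $\varphi$-mixing, with $\tau=\mathcal O(k)$.*
2. *Every model in $\mathcal F$ has circuits of size $\mathrm{poly}(k)$, and $b\kappa/D=\mathcal O(1/k)$.*
3. *Every learner that outputs a circuit of size at most $\Lambda(k)^c$ computing rational next-token probabilities has $\mathbb E\,\mathcal E(\hat Q)\ge1/500$ on some source of the family.*

*Remark* 4.13. Such generators exist if there are one-way functions secure against polynomial-size circuits (Håstad et al., 1999). Under that assumption, predictors of size $\mathrm{poly}(D,\kappa,\tau)$ cannot attain the token-level rate in general, whatever their architecture. If exponentially secure generators exist, size $2^{\Omega(\tau)}$ is necessary.

## 5. Conclusion

On $\varphi$-mixing data, the best member of any model class can be matched at the token-level rate with $n_v^\tau\,\mathrm{poly}(Nm)$ evaluations per token. The exponent is optimal in the worst case. Below it, long sequences may be worth little more than single samples.

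## 6. Future Work

Our training procedure keeps a weight for every prompted model, so it is not efficient. It would be useful to know whether calls to an empirical risk minimizer can replace it. The hard classes in Section 4.3 are not standard decoders, and the threshold for fixed-depth transformers remains open. We also do not know whether the term $m\ln n_v$ in $\kappa$ is necessary.

# Appendix

## Summary & Technical Route

For the upper bound, we cut the corpus into about $\kappa$ chunks of length $w\approx D/\kappa$. This is enough to learn a committee that keeps pace with any prompted model for $w$ tokens, with constant probability. After skipping $\tau$ tokens, the comparator is itself such a prompted model, and the text ahead is nearly independent of its prompt. Each trial costs $\mathcal O(b)$ and covers $\Omega(w)$ tokens on average.

For the lower bounds, the source encrypts its tokens with a hidden state that is continually refreshed. Occasionally the state is revealed under a one-time pad, which the best model holds in its parameters. Most pads never occur in training, so a learned predictor has to search for the state.

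## Outline of the Appendix

- Section A: Proof of Proposition 4.3.
- Section B: Proofs of Lemmas 4.5 and 4.7 and Theorem 4.8.
- Section C: Proof of Theorem 4.10.
- Section D: Proof of Theorem 4.12.

## A. Proof of Proposition 4.3

Let $\mathcal T=\{0,1\}\cup([\Theta]\times\{\pm1\})$ and $\sigma\in\{\pm1\}^\Theta$. The source $P_\sigma$ emits i.i.d. tokens. It gives each $(a,\sigma_a)$ probability $1/D$ and divides the remaining mass equally between $0$ and $1$.

The model $f_\sigma$ gives each of the $2\Theta$ tokens $(a,\pm1)$ probability $1/D$. It divides the remaining mass equally between $0$ and $1$, unless its context contains some $(a,-\sigma_a)$. In that case it uses the ratio $1:3$. All its probabilities are at least $\min\{1/D,1/8\}$.

Suppose $\sigma'$ differs from $\sigma$ in $\Delta$ coordinates. Under $P_\sigma$, the model $f_\sigma$ never uses the ratio $1:3$. The model $f_{\sigma'}$ uses it at time $t$ with probability

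$$
1-(1-\Delta/D)^{t-1}\ge\frac{(t-1)\Delta}{2D}.
$$

Each use adds expected loss $\frac12(1-\Theta/D)\ln\frac43\ge\frac1{10}$. Averaging over $t$ gives $\mathcal E(f_{\sigma'})\ge3\Delta/(160N)$.

Now draw $\sigma$ uniformly. Each index $a$ is absent from the training set with probability $(1-1/D)^D\ge1/4$, and then $\sigma_a$ is independent of the data. Hence $\mathbb E\Delta\ge\Theta/8$, and the average excess risk is at least $3\Theta/(1280N)$. $\square$

## B. Proofs of the Upper Bounds

### B.1. Proof of Lemma 4.5

**Step 1: Reweighting.** Put $\rho=\kappa/(nw)\le1$. Given a distribution $\pi$ on $\mathcal G$ and $y\in\mathcal T^w$, call $e$ *exceptional for $(\pi,y)$* if, for some $t\le w$,

$$
\pi\{e':\ e'(y_{1:t})\ge e(y_{1:t})\}<\rho .
$$

For fixed $t$, the models satisfying this inequality have total mass below $\rho$. To see this, apply the inequality to the one with the smallest value on $y_{1:t}$. The exceptional models therefore have mass at most $w\rho$.

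Start with weight one on every model. In round $j$, let $\pi_j$ be the normalized weights, and let $I_j(e)$ indicate that $e$ is exceptional for $(\pi_j,Y_j)$. Double the weight of each such $e$. The final total weight is at most $e^\kappa(1+w\rho)^n\le e^{2\kappa}$. Thus

$$
\ln2\sum_jI_j(e)\le2\kappa\qquad\text{for all }e\in\mathcal G. \tag{2}
$$

**Step 2: Passing to fresh text.** Let $p_j(e)=\mathbb E[I_j(e)\mid Y_1,\dots,Y_{j-1}]$. The conditional mean of $2^{-I_j(e)}$ is $1-p_j(e)/2\le\exp(-p_j(e)/2)$, so

$$
\mathbb E\exp\sum_j\big(p_j(e)/2-I_j(e)\ln2\big)\le1 .
$$

By Markov's inequality and a union bound, this sum is at most $2\kappa$ for all $e$, except with probability $e^{-\kappa}\le1/D$. Together with (2), this gives $\sum_jp_j(e)\le8\kappa$. By the hypothesis on total variation, for a fresh $y\sim P_i$,

$$
\frac1n\sum_jP_i[e\text{ is exceptional for }(\pi_j,y)]\le\frac{8\kappa}n+\eta .
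$$

By Markov's inequality again, outside a set of strings $y$ of $P_i$-probability at most $16\kappa/n+2\eta$, the model $e$ is exceptional for at most half of the $\pi_j$. For such $y$, the average $\bar\pi=\frac1n\sum_j\pi_j$ satisfies

$$
\bar\pi\{e':\ e'(y_{1:t})\ge e(y_{1:t})\}\ge\rho/2\qquad\text{for all }t\le w. \tag{3}
$$

**Step 3: Sampling.** Draw the $K$ members independently from $\bar\pi$. For a string $z$, let $A_z$ be the smallest set of the form $\{e':e'(z)\ge\theta\}$ with $\bar\pi$-mass at least $\rho/2$. The committee misses $A_z$ with probability at most $e^{-K\rho/2}\le D^{-3}$.

Let $M_i$ be the $P_i$-probability that some prefix $z$ of $y$ has $A_z$ missed. Then $\mathbb EM_i\le wD^{-3}$. Hence $M_i\le1/D$ for all $i$, except with probability $NwD^{-2}\le1/D$. This event does not depend on $e$.

The set in (3) contains $A_{y_{1:t}}$. If the committee meets $A_{y_{1:t}}$, one of its members is at least as large as $e$ on $y_{1:t}$, and so $e(y_{1:t})\le Kg(y_{1:t})$. This proves (1). $\square$

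### B.2. Proof of Lemma 4.7

The hidden path that stays at $\bot$ gives $Q_g(x)\ge D^{-1}(2n_v)^{-m}$, which proves the first claim.

Let $y_j$ be $x_{r_j+1:t_j}$, with its last token deleted if trial $j$ fails. Then $e_j(y_j)\le Kg(y_j)$, including when $y_j$ is empty. Put $t_0=0$. The string $x_{t_{j-1}+1:t_j}$ begins with $y_1$ if $j=1$, and with $zy_j$ for some $z\in\mathcal T^\tau$ otherwise. Therefore

$$
f(x)\le\prod_{j\le\nu}f(x_{t_{j-1}+1:t_j}\mid x_{1:t_{j-1}})\le\prod_{j\le\nu}e_j(y_j)\le K^\nu\prod_{j\le\nu}g(y_j).
$$

Consider the hidden path that is in state $r_j$ on the positions of $y_j$ and in state $\bot$ elsewhere. It enters $\bot$ at most $\nu$ times and spends at most $\nu(\tau+1)$ positions there. Hence

$$
Q_g(x)\ge(1-1/D)^m\,D^{-\nu}\,(2n_v)^{-\nu(\tau+1)}\prod_{j\le\nu}g(y_j).
$$

The second claim follows, since $-\ln(1-1/D)\le2/D$. If $w=m$ and the first trial succeeds, the path never visits $\bot$. Then $Q_g(x)\ge e^{-2}g(x)\ge e^{-2}f(x)/K$. $\square$

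### B.3. Proof of Theorem 4.8(a)

**Step 1: Training.** Put $w=\min\{m,\lfloor D/(512\kappa)\rfloor\}$. If $w<\min\{m,\tau\}$, then $D<512\kappa\tau$. In this case we output the uniform model, whose excess risk is at most $\ln n_v\le512\,b\kappa/D$.

Otherwise, cut each sequence into $\lfloor m/w\rfloor$ chunks of length $w$, and keep those with odd index. Every sequence contributes the same number, and the total is $n\ge D/(4w)\ge128\kappa$. Two kept chunks from one sequence are separated by at least $\tau$ tokens. Taking the chunks in order, Lemma 4.5 applies with $\eta=1/16+\mathrm{disc}(U)\le1/8$. Output $\hat Q=Q_g$.

The right side of (1) is at most $7/16$. Also $K\le7D$, so $\ln K\lesssim b$. Each member takes $\mathcal O(\kappa)$ bits to specify, $K\lesssim(D/\kappa)\ln D$, and $w\le D/\kappa$. This gives the bounds on $S$ and $q$.

**Step 2: Counting trials.** Assume that (1) holds. Fix $f\in\mathcal F_0$ and a fresh $X\sim P_i$. The first trial fails with probability at most $7/16$.

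For $j\ge2$, note that $t_{j-1}$ is a stopping time, and condition on $X_{1:t_{j-1}}$. This determines whether trial $j$ takes place, and it fixes $e_j\in\mathcal G$. By mixing and stationarity, the $w$ tokens after position $r_j$ have conditional law within $1/16$ of $P_i$. Since (1) holds for every member of $\mathcal G$, the trial succeeds with conditional probability at least $1/2$.

There are at most $\lceil m/w\rceil$ successes, so $\mathbb E\nu\le2\lceil m/w\rceil\le4m/w$. Lemma 4.7, averaged over $i$, gives

$$
\mathcal L(Q_g)-\mathcal L(f)\le\frac{4(b+\ln K)}{w}+\frac2D .
$$

Finally, $1/w\le1/m+1024\kappa/D$, and passing from $\mathcal F_0$ to $\mathcal F$ adds $1/D$. $\square$

### B.4. Proof of Theorem 4.8(b)

If $N\le512\kappa$, then $1/m\lesssim\kappa/D$ and part (a) suffices. Its failure event contributes at most $2b/D$, by Lemma 4.7. Assume now that $N>512\kappa$, and fix $f\in\mathcal F_0$ of least risk.

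**Step 1: A reference predictor.** Apply Lemma 4.5 to the first $\lceil N/2\rceil$ sequences, with $w=m$ and $\eta=0$. Put $Q_0=Q_g$ and $\Gamma=e^2K$.

When (1) holds, the first trial fails with probability at most $33\kappa/N$. Each later trial succeeds with conditional probability at least $1/2$, and a success ends the sequence. Given a first failure, the expected number of trials is thus at most $3$. Lemma 4.7 yields

$$
\mathbb E\Big(\ln\frac{f(X)}{\Gamma Q_0(X)}\Big)_+\le\frac{99\kappa(b+\ln K)}{N}+\frac2D\cdot mb\lesssim\frac{b\kappa}N. \tag{4}
$$

**Step 2: A clipped progressive mixture.** Condition on $Q_0$. For $h\in\mathcal F_0$ and $x\in\mathcal T^m$, define

$$
\psi_h(x)=\min\{h(x),\Gamma Q_0(x)\}+Q_0(x)/N .
$$

By (4), $\mathbb E\ln(f/\psi_f)\lesssim b\kappa/N$.

Let $X_1,\dots,X_{N'}$ be the remaining $N'=\lfloor N/2\rfloor$ sequences, and let $\pi_j(h)\propto\prod_{l<j}\psi_h(X_l)$. Telescoping gives

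$$
\sum_j\ln\sum_h\pi_j(h)\psi_h(X_j)=\ln\Big(\frac1{|\mathcal F_0|}\sum_h\prod_j\psi_h(X_j)\Big)\ge\sum_j\ln\psi_f(X_j)-\kappa .
$$

Let $\bar\pi$ be the average of the $\pi_j$, and put $\bar\psi=\sum_h\bar\pi(h)\psi_h$. Since $X_j$ is independent of $\pi_j$, Jensen's inequality gives $\mathbb E\ln(\psi_f/\bar\psi)\le\kappa/N'$ on a fresh sequence.

**Step 3: Sampling.** Draw $K'=\lceil N^2(\Gamma+1)\rceil$ models $h_l$ independently from $\bar\pi$, and let $\hat\psi$ be the average of the $\psi_{h_l}$. At each $x$, we have $Q_0/N\le\psi_h\le(\Gamma+1)Q_0$. Hence $\mathrm{Var}(\hat\psi)\le(\Gamma+1)Q_0\bar\psi/K'$, and, over this sampling,

$$
\mathbb E\ln\frac{\bar\psi}{\hat\psi}\le\mathbb E\frac{\bar\psi-\hat\psi}{\hat\psi}=\mathbb E\frac{(\bar\psi-\hat\psi)^2}{\bar\psi\,\hat\psi}\le\frac{N(\Gamma+1)}{K'}\le\frac1N .
$$

Output the model

$$
\hat Q=\frac N{N+1}\Big(\frac1{K'}\sum_lh_l+\frac{Q_0}N\Big)\ \ge\ \frac N{N+1}\,\hat\psi .
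$$

Adding the estimates gives $\mathbb E\ln(f/\hat Q)\lesssim b\kappa/N$. Divide by $m$ and add $1/D$ to pass to $\mathcal F$. The cost bounds follow from $K'\lesssim D^3$ and $\kappa\le D$. $\square$

## C. Proof of Theorem 4.10

**Step 1: The sources.** Identify $\mathcal T$ with $\mathbb Z_{n_v}$. Let $\mu$ give $0$ the probability $p=n_v^{-(1-\varepsilon/2)}$ and be uniform on the other symbols. Its largest probability is $p$, and its entropy is $\ln n_v-\delta$ for some $\delta=\delta(n_v,\varepsilon)>0$. Put $\gamma=T/(Nk)\le1$, and note that $1/D\le\gamma/k$.

Fix a function $\Phi:\mathcal T^k\to\mathcal T$, to be chosen in Step 3. Let $\sigma=(\sigma_1,\dots,\sigma_T)$ be a list of *pads* in $\mathcal T^k$. Draw hidden symbols $\xi_t$, $t\in\mathbb Z$, independently from $\mu$, and put $W_t=\xi_{t-k:t-1}$. Independently, mark each position with probability $\gamma/m$, and give each mark a uniform label in $[T]$. The source $P_\sigma$ emits

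$$
X_t=\begin{cases}\xi_t+\sigma_a(t-j),&\text{if the last mark before }t\text{ is at }j\ge t-k\text{ and has label }a,\\ \xi_t+\Phi(W_t),&\text{otherwise.}\end{cases}
$$

Tokens of the first kind are called *padded*. Each $X_t$ is a fixed function of the i.i.d. variables at positions $t-k,\dots,t$. So $P_\sigma$ is stationary and $\varphi(k+1)=0$.

**Step 2: The models.** Let $R$ be the uniform model. For $0\le j<m$ and $a\in[T]$, the model $f_{\sigma,j,a}$ predicts the first $j+k$ tokens uniformly. It then recovers $\xi_{j+1:j+k}$ by subtracting $\sigma_a$. At each later time $t$, it predicts $v$ with probability $\mu(v-\Phi(W_t))$ and sets $\xi_t=x_t-\Phi(W_t)$. The class $\mathcal F$ consists of the models

$$
f_\sigma=\Big(1-\frac1D\Big)R+\frac1{DmT}\sum_{j,a}f_{\sigma,j,a}.
$$

Thus $\kappa\le3Tk\ln n_v$, and one evaluation can be answered with $m^2T$ queries to $\Phi$.

A sequence depends on the marks at no more than $2m$ positions. With probability at least $\frac\gamma2(1-1/m)^{2m}\ge\gamma/32$, exactly one of these is marked, and it lies at some $j\in[0,m/2]$. Given such a mark, with label $a$, the mean of $\ln(f_{\sigma,j,a}/R)$ is $(m-j-k)\delta$. Since $m\ge k^2$ and $\ln(DmT)=\mathcal O(k)$, the conditional mean of $\ln(f_\sigma/R)$ is at least $m\delta/4$ for large $k$. In all other cases, $\ln(f_\sigma/R)\ge-2/D$. Hence, for every $\sigma$ and $\Phi$,

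$$
\mathcal L(R)-\mathcal L(f_\sigma)\ge\frac{\gamma\delta}{128}-\frac2D. \tag{5}
$$

**Step 3: Choosing $\Phi$.** Call $(\xi_t+\Phi(W_t))_{t\le m}$ the *pure stream*. For a program computing a model $Q$, put

$$
\chi(x)=\ln\big(Q(x)/R(x)+1/D\big).
$$

This lies in a fixed interval of length $2m\ln n_v$, and $\mathbb E_R\chi\le1/D$ by Jensen's inequality. We treat a program that exceeds its budget or fails to return a distribution as predicting uniformly from then on.

Each of the $2^S$ programs defines a randomized test. Given a string, the test samples marks and overwrites the padded positions with uniform symbols. It then accepts with probability $\chi$, rescaled to $[0,1]$. It makes at most $qm^3T$ queries to $\Phi$. Let $\mathrm{adv}(\Phi)$ be its acceptance probability on the pure stream minus that on a uniform string. We claim that for some $\Phi$,

$$
\mathrm{adv}(\Phi)\le5/D\qquad\text{for all }2^S\text{ programs.} \tag{6}
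$$

To prove this, draw $\Phi$ uniformly and fix a program. Consider a game in which a fair coin chooses between the pure stream and a uniform string, and the test guesses the coin. Given $\Phi$, it wins with probability $\omega(\Phi)=(1+\mathrm{adv}(\Phi))/2$. Play $n=SD$ games with the same $\Phi$ and otherwise independent randomness. Each game inspects at most $q'=qm^3T+m$ values of $\Phi$.

Condition on everything inspected in the earlier games. The other values of $\Phi$ remain independent and uniform. In the next game, draw $\xi$ and an independent uniform string $x$, and run the test on $x$. Call the outcome *bad* if some window $W_t$, $t\le m$, equals another window, a point inspected earlier, or a point queried in this run.

The queries are independent of $\xi$, and a window equals a given point with probability at most $p^k$. Two windows also agree with probability at most $p^k$, because each symbol of the later window must equal a symbol drawn before it. So the outcome is bad with probability at most $\zeta=mnq'p^k$.

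If the windows are distinct and uninspected, redefine $\Phi(W_t)=x_t-\xi_t$. This gives the correct joint law of $\Phi$ and the pure stream $x$, and it changes the run only if the outcome is bad. The conditional probability of winning is therefore at most $1/2+\zeta$. It follows that $\mathbb E\,\omega^n\le(1/2+\zeta)^n$, and hence

$$
\mathbb E\max_{\text{programs}}\omega\le\big(2^S(1/2+\zeta)^n\big)^{1/n}\le(1+1/D)(1/2+\zeta).
$$

We may assume $q\ge1$. Since $qp^k\le n_v^{-\varepsilon k/2}$ and $m,T\le D$, we have $D\zeta\le2SD^7n_v^{-\varepsilon k/2}\le1$ for large $k$. Thus $\mathbb E\max\mathrm{adv}\le1/D+4\zeta\le5/D$, which proves (6). Fix such a $\Phi$. It does not depend on the learner.

**Step 4: Bounding any learner.** Draw $\sigma$ uniformly, and then draw the training set and a test sequence from $P_\sigma$. The probability that a test mark shares its label with another training or test mark is at most

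$$
\frac{2\gamma\cdot2\gamma(N+1)}{T}\le\frac{8\gamma}k .
$$

Condition on marks and labels for which this does not happen. Every pad symbol used in the test sequence is then uniform, used once, and independent of the training set. So replacing the padded test tokens by fresh uniform symbols changes the joint law of training and test data by at most $8\gamma/k$ in total variation.

After this replacement, the test sequence is an overwritten pure stream that is independent of the learner's program. Overwriting preserves the uniform distribution. Since $\ln(\hat Q/R)\le\chi$, inequality (6) gives

$$
\mathbb E\big[\mathcal L(R)-\mathcal L(\hat Q)\big]\le\frac1D+2\ln n_v\Big(\frac5D+\frac{8\gamma}k\Big)\lesssim\frac{\gamma\ln n_v}{k}.
$$

Subtracting this from (5) shows that the excess risk, averaged over $\sigma$, is at least $\gamma\delta/200$ for large $k$. Some $\sigma$ attains the average. $\square$

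## D. Proof of Theorem 4.12

**Step 1: The sources.** Let $\mathcal T=\{0,1,\#\}$, $\ell=2k$ and $T=Nk$. Let $\sigma_1,\dots,\sigma_T\in\{0,1\}^\ell$ be pads. Draw independent uniform seeds $\xi_j\in\{0,1\}^k$. Mark each index $j$ independently with probability $k^{-3}$, using a uniform label $a\in[T]$. Block $j$ is

$$
\sigma_a\oplus(\xi_j,0^k)\ \text{ if }j\text{ is marked},\qquad G(\xi_{j-1})\oplus(\xi_j,0^k)\ \text{ otherwise}.
$$

The source is a stationary hidden Markov chain. Its state consists of the latest seed and the unsent part of the current block. If that part is nonempty, the source sends its first bit. Otherwise it sends $\#$ and, with probability $1/\ell$, draws the next block. The timing is independent of the contents of the blocks.

From any state, the current block ends within $\ell$ steps. With probability at least $1/2$, a new block is drawn within $\ell$ further steps. With conditional probability at least $(1-1/\ell)^{2\ell}\ge1/16$, no other is drawn by time $3\ell$. The state is then a fresh uniform seed with nothing unsent. Doeblin's coupling gives $\varphi(3\ell j+1)\le(31/32)^j$, which proves property 1.

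**Step 2: The models.** Let $R$ be the source with the same timing and uniform blocks. It has $\ell+1$ hidden phases, so polynomial-size circuits compute its probabilities. Every phase has stationary probability at least $1/(2\ell)$. Every step contributes a factor of at least $1/2$, except for at most $m/\ell+1$ factors $1/\ell$. Hence $R(x)\ge e^{-2m}$ on its support, for large $k$.

A sequence meets at most $k^3$ blocks, which we number from $1$. For $2\le j\le k^3$ and $a\in[T]$, the model $f_{\sigma,j,a}$ decodes $\xi_j$ from block $j$ using $\sigma_a$, and decodes later seeds using $G$. It predicts the last $k$ bits of each later block with certainty, and follows $R$ elsewhere. Let $f_\sigma$ give weight $1/2$ to $R$ and spread the remaining weight evenly over these models.

Each $f_\sigma$ has polynomial-size circuits. Moreover $\kappa\lesssim Nk^2$ and $b\lesssim k$, which proves property 2.

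A block and the following run of $\#$ have mean length $4k$. By Chebyshev's inequality, the first $\lfloor k^3/5\rfloor$ blocks end within the sequence with probability $1-o(1)$. Independently, with probability $1/(10e)-o(1)$, exactly one of the first $k^3$ blocks is marked and its index lies in $[2,k^3/10]$. On both events, one component of $f_\sigma$ predicts $(1/10-o(1))m$ bits with certainty. Its weight is $1/\mathrm{poly}(k)$, and $f_\sigma\ge R/2$ always. Therefore

$$
\mathcal L(R)-\mathcal L(f_\sigma)\ge\frac{\ln2}{100e}-o(1). \tag{7}
$$

**Step 3: Bounding any learner.** Draw $\sigma$ uniformly. A test mark shares its label with another mark with probability at most $(N+1)/T\le2/k$. As in Section C, we may replace the marked test blocks by uniform strings at this cost in total variation. The test sequence is then independent of the learner's output, so we fix that output $Q$.

Consider the test $Q(x)>kR(x)$. Under $R$ it accepts with probability at most $1/k$. It is computed by a circuit of size polynomial in $k$ and $\Lambda(k)^c$.

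For $0\le i\le k^3$, let hybrid $i$ take the first $i$ blocks uniform and generate the others by the unmarked rule. It then overwrites the marked blocks with uniform strings and applies the timing. Hybrid $0$ is the modified test sequence, and hybrid $k^3$ is $R$.

Given a challenge $z\in\{0,1\}^{2k}$, take the blocks before $i$ uniform, set block $i$ to $z\oplus(\xi_i,0^k)$, and continue from the fresh seed $\xi_i$. This produces hybrid $i-1$ if $z$ is an output of $G$, and hybrid $i$ if $z$ is uniform. For small enough $c$ and large $k$, the resulting distinguisher has size at most $\Lambda(k)$, after fixing its random bits by averaging. So consecutive acceptance probabilities differ by at most $1/\Lambda(k)$.

The test therefore accepts the true test sequence with probability at most $3/k+k^3/\Lambda(k)=o(1)$. Since $\ln(Q/R)\le2m$,

$$
\mathbb E\big[\mathcal L(R)-\mathcal L(\hat Q)\big]\le\frac{\ln k}m+o(1)=o(1).
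$$

Together with (7) and $\ln2/(100e)>1/500$, this proves property 3 for some $\sigma$. $\square$
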